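\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{A Short Proof of the Regret Bound for Online ARMA Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Anava, Hazan, Mannor and Shamir (2013) says that Online Newton Step, run on an autoregression of logarithmic order, predicts almost as well as the best ARMA model in hindsight. We replace the three lemmas of their proof by one polynomial identity, the finite geometric sum. The argument uses no induction and no infinite-memory predictor, and the noise need not be independent or centered. With the decision set and tuning originally printed the theorem is false, as we show by example. Once these are corrected, we obtain the printed rate with the same update rule and the same autoregressive order.
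\end{abstract}

\section{Introduction}

In an autoregressive moving average (ARMA) model, each value of a time series is formed linearly from a few earlier values and a few noise terms \cite{Ham94}. A forecaster sees the values but never the noise. It therefore cannot evaluate an ARMA prediction directly, even when the coefficients are given.

Anava, Hazan, Mannor and Shamir \cite{AHMS13} dealt with this by learning a long, purely autoregressive (AR) predictor online. Most of their analysis goes into showing that such a predictor can stand in for the best ARMA prediction. The purpose of this paper is to show that this step is a division of one polynomial by another. The quotient gives the AR predictor, and the remainder gives its error.

\subsection{Summary of results}

Theorem 3.1 of \cite{AHMS13} asserts regret $O((GD+1/\lambda)\log T)$ for the algorithm ARMA-ONS. Here $G$, $D$ and $\lambda$ are the gradient bound, diameter and exp-concavity parameter on the unit cube of AR coefficients. The statement needs repair in two places: the unit cube is too small, and the stated tuning costs an extra factor equal to the dimension. Proposition \ref{prop:lower} gives a counterexample for each.

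Our Theorem \ref{thm:main} proves the asserted rate when the algorithm is run on an $\ell_1$ ball. The same proof gives the sharp rate on an enlarged cube. The whole passage from ARMA to AR is Lemma \ref{lem:approx}. The only other ingredient is the standard analysis of Online Newton Step, which \cite{AHMS13} cites and we write out. Section \ref{sec:add} is not needed for the proof. It shows, among other things, that the bound holds for every individual noise sequence.

\subsection{Related work}

The proof in \cite{AHMS13} defines two auxiliary predictors recursively, one with infinite memory and one truncated, and controls them by two inductions. It also relies on the claim that the generating coefficients minimize the expected loss. This is true for the squared loss but not for all exp-concave losses. Under $(x-y)^2+y^2$, for instance, the best prediction $y$ is half the conditional mean of $x$. Our proof treats all competing coefficients alike, so it never has to identify the best ones.

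Truncation of an infinite autoregression also underlies the extensions to ARIMA models \cite{LHZS16} and to seasonal and multivariate models \cite{XBL16}. The latter paper uses a companion matrix to allow more moving average polynomials than we do, and notes that the decision set must be large enough to contain the approximation. For linear dynamical systems, \cite{KMTM19} and \cite{PZ26} unroll a filter and bound its geometric tail, and \cite{PZ26} obtains $O(\log^2T)$ regret for the squared loss under adversarial noise. The competitors in those two papers are computed from the observations, whereas ours are given the hidden noise.

The tools we use are classical. Inverting a lag polynomial by a geometric series is textbook material \cite{Ham94}; we stop the series after finitely many terms and keep the exact remainder. Online Newton Step and its analysis are due to \cite{HAK07}. Tuning it by the range of the predictions appears in \cite{LACL16}, and running it on an $\ell_1$ ball of AR coefficients appears in \cite{Win21}.

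\section{Preliminaries and model}

\subsection{Time series modelling}

For $\alpha\in\mathbb{R}^k$ and $\beta\in\mathbb{R}^q$, the ARMA prediction of the signal $X_t$ is
\[
\tilde X_t(\alpha,\beta)=\sum_{i=1}^k\alpha_iX_{t-i}+\sum_{i=1}^q\beta_i\epsilon_{t-i},
\]
where $\epsilon_t$ is the noise. A hidden pair $(\alpha',\beta')$ generates the signal:
\begin{equation}\label{eq:model}
X_t=\tilde X_t(\alpha',\beta')+\epsilon_t,\qquad t=1,\dots,T.
\end{equation}
The initial values are hidden as well. We measure their size by
\[
\rho=k\sum_{t=1-k}^{0}|X_t|+\sum_{t=1-q}^{0}|\epsilon_t|,
\]
which is zero for a process started at rest.

\subsection{The online setting for ARMA prediction}

In round $t$ the learner knows $X_1,\dots,X_{t-1}$, announces $\tilde X_t$, and pays $\ell_t(X_t,\tilde X_t)$. With $f_t(\alpha,\beta)=\ell_t(X_t,\tilde X_t(\alpha,\beta))$, its regret is
\[
R_T=\sum_{t=1}^T\ell_t(X_t,\tilde X_t)-\min_{\alpha,\beta}\sum_{t=1}^Tf_t(\alpha,\beta).
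\]
Such minima range over the \emph{admissible} pairs, meaning those that satisfy Assumptions 3 and 4 below. The proof in \cite{AHMS13} likewise applies these assumptions to the minimizer.

\subsection{Our assumptions}\label{sec:ass}

Fix $0<\varepsilon<1$ and put $r=(k+1)/\varepsilon$. We keep the numbering and normalizations of \cite{AHMS13}, and weaken the first two assumptions.
\begin{enumerate}
\item $\E|\epsilon_t|\le M_{\max}$ for all $t$, and the expected losses are finite.
\item Each $\ell_t(X_t,\cdot)$ is convex, and is $L$-Lipschitz on $[-r,r]$.
\item The autoregressive coefficients obey $|\alpha_i|\le1$.
\item The moving average coefficients obey $\sum_i|\beta_i|\le1-\varepsilon$.
\item $|X_t|<1$ for all $t$.
\end{enumerate}
The pair $(\alpha',\beta')$ is admissible. Note that $\E[\rho]\le k^2+qM_{\max}$. In asymptotic statements $T\to\infty$, while $k,q,\varepsilon,M_{\max}$ and the Lipschitz and exp-concavity constants of the losses on $[-r,r]$ stay fixed.

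\section{Online time series prediction}

The learner uses an AR predictor of order $n=m+k$. For $\gamma\in\mathbb{R}^n$ let
\[
\tilde X_t(\gamma)=\sum_{i=1}^{\min\{n,t-1\}}\gamma_iX_{t-i},\qquad
\ell_t^m(\gamma)=\ell_t\big(X_t,\tilde X_t(\gamma)\big).
\]
We take $m$ to be the least nonnegative integer with
\begin{equation}\label{eq:m}
(1-\varepsilon)^{m/q}\le (TLM_{\max})^{-1}.
\end{equation}
This is the value used in \cite{AHMS13}, rounded up, and $n=\Theta(\log T)$.

\subsection{Algorithm parameters}\label{sec:params}

Let $D$ be the Euclidean diameter of the decision set $\K\subset\mathbb{R}^n$. Suppose that on $\K$ each $e^{-\lambda\ell^m_t}$ is concave and $\|\nabla\ell_t^m\|_2\le G$. As in \cite{AHMS13}, these constants are computed from Assumption 5, so they hold for all values of the signal and the $n$ regressors in $(-1,1)$. At a kink of $\ell_t$, gradients are formed from a one-sided derivative.

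We treat two decision sets at once, each with a scale $B$:
\[
\begin{array}{lll}
\text{the ball:} & \K=\{\gamma:\|\gamma\|_1\le r\}, & B=2Lr;\\[2pt]
\text{the cube:} & \K=\{\gamma:\|\gamma\|_\infty\le1/\varepsilon\}, & B=GD.
\end{array}
\]
On the ball, predictions lie in $(-r,r)$ whatever $T$ is. Thus $\lambda$ is a constant, $\|\nabla\ell^m_t\|_\infty\le L$, $D=2r$, and we take $G=L\sqrt n$. In both cases, for all $\gamma,\gamma'\in\K$,
\begin{equation}\label{eq:B}
|\nabla\ell_t^m(\gamma)^\top(\gamma-\gamma')|\le B
\qquad\text{and}\qquad GD\le\sqrt n\,B .
\end{equation}

We write $G_\square,D_\square,\lambda_\square$ for the constants of the unit cube $[-1,1]^n$, which are the ones in the theorem of \cite{AHMS13}. We have $D_\square=2\sqrt n$. Taking all regressors close to $1$ gives $G_\square=\Omega(\sqrt n)$, except for losses that ignore the prediction, which we exclude. Hence $n=O(G_\square D_\square)$.

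\subsection{ARMA Online Newton Step (ARMA-ONS)}

Write $\|x\|_A^2=x^\top Ax$, and let $\Pi^A_\K$ be the projection onto $\K$ in this norm.

\begin{algorithm}[h!]
\caption{ARMA-ONS \cite{AHMS13}}\label{alg}
\begin{algorithmic}[1]
\STATE Given $\eta$ and $A_0$, start from any $\gamma^1\in\K$.
\FOR{$t=1,\dots,T$}
\STATE Announce $\tilde X_t(\gamma^t)$ and receive $X_t$.
\STATE Put $\nabla_t=\nabla\ell_t^m(\gamma^t)$ and $A_t=A_{t-1}+\nabla_t\nabla_t^\top$.
\STATE Move to $\gamma^{t+1}=\Pi_\K^{A_t}\big(\gamma^t-\eta^{-1}A_t^{-1}\nabla_t\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $k,q\ge1$, $\eta=\frac12\min\{\frac1{4B},\lambda\}$ and $A_0=(\eta D)^{-2}I_n$. Under the assumptions of Section \ref{sec:ass}, Algorithm \ref{alg} satisfies
\begin{align*}
\sum_{t=1}^T\E[\ell_t^m(\gamma^t)]-\min_{\alpha,\beta}\sum_{t=1}^T\E[f_t(\alpha,\beta)]
&\le\E[R_T]\\
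&\le\Big(4B+\frac1\lambda\Big)\big(1+n\log(T+1)\big)+1+\frac{L\,\E[\rho]}{\varepsilon}.
\end{align*}
On the ball this is $O(n\log T)$, and in particular it is
\begin{equation}\label{eq:printed}
O\Big(\Big(G_\square D_\square+\frac1{\lambda_\square}\Big)\log T\Big).
\end{equation}
On the cube it is $O(n(GD+1/\lambda)\log T)$.
\end{theorem}

\noindent\textbf{Remark}: The rate \eqref{eq:printed} is the one stated in \cite{AHMS13}. Besides changing $\K$ and $B$, we have corrected two slips. The learner's loss is random, so it also belongs under the expectation. The term $4GD$ in the printed value of $\eta$ should be $1/(4GD)$, as in \cite{HAK07}.

\begin{proof}
The first inequality holds because the expectation of a minimum is at most the minimum of the expectations. The second takes two steps.

\noindent\textbf{Step 1}: By Lemma \ref{lem:ons}, the learner's total loss exceeds that of any $\gamma\in\K$ by at most
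\[
U=(4B+1/\lambda)\big(1+n\log(T+1)\big).
\]
\textbf{Step 2}: Given an admissible $(\alpha,\beta)$, take $\gamma$ from Lemma \ref{lem:approx}. It lies in both decision sets. Since $|\tilde X_t(\gamma)|<r$, Assumption 2 gives
$\ell_t^m(\gamma)-f_t(\alpha,\beta)\le L|\tilde X_t(\gamma)-\tilde X_t(\alpha,\beta)|$.
Summing over $t$ and adding Step 1, we get, for every realization of the noise,
\begin{equation}\label{eq:path}
R_T\le U+L(1-\varepsilon)^{m/q}\sum_{t=1}^T|\epsilon_t|+\frac{L\rho}{\varepsilon}.
\end{equation}
By \eqref{eq:m}, the middle term has expectation at most $1$.
\end{proof}

It remains to prove the two lemmas. The first takes the place of Lemmas 3.2--3.4 of \cite{AHMS13}.

\begin{lemma}\label{lem:approx}
For every admissible $(\alpha,\beta)$ there is $\gamma\in\mathbb{R}^{m+k}$ with $\|\gamma\|_\infty\le1/\varepsilon$, $\|\gamma\|_1\le r$ and
\[
\sum_{t=1}^T\big|\tilde X_t(\alpha,\beta)-\tilde X_t(\gamma)\big|\le(1-\varepsilon)^{m/q}\sum_{t=1}^T|\epsilon_t|+\frac\rho\varepsilon .
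\]
\end{lemma}

\begin{proof}
Identify a vector $(u_1,u_2,\dots)$ with the polynomial $\sum_{i\ge1}u_iz^i$, and put $X=\sum_{t=1}^TX_tz^t$ and $N=\sum_{t=1}^T\epsilon_tz^t$. Norms of polynomials are norms of their coefficient vectors, so $\|uv\|_p\le\|u\|_1\|v\|_p$ for $p=1,\infty$. Write $\equiv$ for equality modulo $z^{T+1}$.

The predictions $\tilde X_t(\gamma)$ and $\tilde X_t(\alpha,\beta)$ are the coefficients of $z^t$ in $\gamma X$ and in $\alpha X+\beta N+w$. Here $w$ collects the terms containing initial values, so $\|w\|_1\le\rho$. With $w'$ defined likewise for $(\alpha',\beta')$, the model \eqref{eq:model} reads
\begin{equation}\label{eq:poly}
(1+\beta')N\equiv(1-\alpha')X-w'.
\end{equation}
Let $s=\lfloor m/q\rfloor$ and
\begin{equation}\label{eq:gamma}
g=\beta\sum_{j=0}^{s-1}(-\beta')^j,\qquad \gamma=\alpha+g\,(1-\alpha').
\end{equation}
Then $\gamma$ has no constant term and has degree at most $qs+k\le m+k$. Also $\|g\|_1\le\sum_{j=1}^s(1-\varepsilon)^j\le\frac1\varepsilon-1$, so
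\[
\|\gamma\|_\infty\le1+\|g\|_1\le1/\varepsilon,\qquad \|\gamma\|_1\le k+(k+1)\|g\|_1\le r .
\]
The finite geometric sum gives $\beta=g(1+\beta')+\beta(-\beta')^s$. Multiply by $N$ and use \eqref{eq:poly}:
\[
(\alpha X+\beta N+w)-\gamma X\;\equiv\;\beta(-\beta')^sN+w-gw'.
\]
The right side has $\ell_1$ norm at most $(1-\varepsilon)^{s+1}\|N\|_1+\rho/\varepsilon$, and $s+1>m/q$.
\end{proof}

The second lemma is the analysis of \cite{HAK07} with $B$ in place of $GD$. It is not new, and we include the proof only for completeness.

\begin{lemma}\label{lem:ons}
For every $\gamma\in\K$,
\[
\sum_{t=1}^T\big(\ell_t^m(\gamma^t)-\ell_t^m(\gamma)\big)\le(4B+1/\lambda)\big(1+n\log(T+1)\big).
\]
\end{lemma}

\begin{proof}
Let $d_t=\nabla_t^\top(\gamma^t-\gamma)$, so $|2\eta d_t|\le\frac14$ by \eqref{eq:B}. As $2\eta\le\lambda$, the function $e^{-2\eta\ell_t^m}$ is concave and lies below its tangent at $\gamma^t$. Together with $\log(1+x)\le x-x^2/4$ for $|x|\le\frac14$, this gives
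\[
\ell_t^m(\gamma^t)-\ell_t^m(\gamma)\le\frac1{2\eta}\log(1+2\eta d_t)\le d_t-\frac\eta2d_t^2 .
\]
Let $\Phi_t=\|\gamma^t-\gamma\|^2_{A_{t-1}}$, so $\Phi_1\le\eta^{-2}$. The projection does not increase the $A_t$-distance to $\gamma$, whence
\[
\Phi_{t+1}\le\Phi_t+d_t^2-\frac2\eta d_t+\frac1{\eta^2}\nabla_t^\top A_t^{-1}\nabla_t .
\]
Summing over $t$ bounds the left side of the lemma by $\frac1{2\eta}(1+\sum_t\nabla_t^\top A_t^{-1}\nabla_t)$. We have $\frac1{2\eta}\le4B+1/\lambda$, and
\[
\sum_{t=1}^T\nabla_t^\top A_t^{-1}\nabla_t
=\sum_{t=1}^T\Big(1-\frac{\det A_{t-1}}{\det A_t}\Big)
\le\log\frac{\det A_T}{\det A_0}
\le n\log\Big(1+\frac{T(\eta GD)^2}{n}\Big),
\]
where the last step is the AM--GM inequality for the eigenvalues of $A_T$. Finally, $(\eta GD)^2\le n$ by \eqref{eq:B}.
\end{proof}

\subsection{ARMA Online Gradient Descent (ARMA-OGD)}

Step 2 does not involve the learner. For convex losses, projected gradient descent with step size $D/(G\sqrt T)$ has regret at most $GD\sqrt T$ against $\K$ \cite{Zin03}. Taking this for $U$ in \eqref{eq:path} gives the $O(GD\sqrt T)$ bound of \cite[Theorem 3.5]{AHMS13} on either of our decision sets.

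\section{Additional results}\label{sec:add}

\subsection{Adversarial noise}

Under adversarial noise, \cite{AHMS13} competes only with the generating pair, and describes competing with the best pair as impossible. Inequality \eqref{eq:path} shows that it can be done.

\begin{theorem}
Drop Assumption 1, and define $m$ by \eqref{eq:m} with $M_{\max}=r$. Then for every noise sequence, Algorithm \ref{alg} with the parameters of Theorem \ref{thm:main} satisfies
\[
R_T\le(4B+1/\lambda)\big(1+n\log(T+1)\big)+1+2L\rho/\varepsilon .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:poly}, $\|N\|_1\le(1-\varepsilon)\|N\|_1+(k+1)T+\rho$. Hence $\|N\|_1\le rT+\rho/\varepsilon$. Substitute this in \eqref{eq:path}.
\end{proof}

\subsection{Application of Theorem \ref{thm:main} to squared loss}

For the squared loss on the ball we may take $L=2(r+1)$ and $1/\lambda=2(r+1)^2$. Then $4B+1/\lambda\le18(r+1)^2$, and we recover the $O(\log^2T)$ regret announced in \cite{AHMS13}. If each $\epsilon_t$ is centered and independent of the past, then $(\alpha',\beta')$ predicts the conditional mean. In that case $\min_{\alpha,\beta}\sum_t\E[f_t(\alpha,\beta)]$ is unchanged when taken over all real pairs.

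\subsection{Dependence on the loss}

The constant in \eqref{eq:printed} depends on the behavior of the loss on $[-r,r]$. A slower learner in Step 1, obtained by a standard discretization, makes the coefficient of $\lambda^{-1}\log T$ depend on $k+q$ alone.

\begin{theorem}\label{thm:ew}
Let the losses be $\lambda$-exp-concave on the ball, and put $1/\delta=4q(k+1)\varepsilon^{-2}T\max\{L,1\}$. Under the assumptions of Section \ref{sec:ass}, some online choice of $\gamma^t$ in the ball achieves
\[
\E[R_T]\le\frac{2(k+q)}{\lambda}\log\frac3\delta+2+\frac{L\,\E[\rho]}\varepsilon .
\]
\end{theorem}

\begin{proof}
Round the entries of $\alpha,\beta,\alpha',\beta'$ toward zero to multiples of $\delta$, which preserves admissibility. Rounding the four vectors in turn moves the $\gamma$ of \eqref{eq:gamma}, in $\ell_1$ norm, by at most
\[
k\delta,\qquad q(k+1)\delta/\varepsilon,\qquad k\delta/\varepsilon,\qquad q(k+1)\delta/\varepsilon^2 .
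\]
The last bound uses $\|u^j-v^j\|_1\le j(1-\varepsilon)^{j-1}\|u-v\|_1$ for $\|u\|_1,\|v\|_1\le1-\varepsilon$. The total loss of $\gamma$ therefore changes by at most $1$.

The rounded parameters give a known list of $J\le(3/\delta)^{2(k+q)}$ vectors in the ball. Let $\gamma^t$ be their average with weights proportional to $\exp(-\lambda\sum_{\tau<t}\ell^m_\tau(\gamma))$. For $\lambda$-exp-concave losses this rule has regret at most $\lambda^{-1}\log J$ against the list \cite[Section 3.3]{CL06}. So \eqref{eq:path} holds with $U=\lambda^{-1}\log J+1$.
\end{proof}

Once $n\ge r$, predictions from the unit cube cover $(-r,r)$, so we may take $\lambda=\lambda_\square$. Theorem \ref{thm:ew} then gives \eqref{eq:printed} even without the term $G_\square D_\square$.

\subsection{Necessity of the corrections}

Both examples below have $k=q=1$, start at rest, and use independent centered noise. For large $T$ they satisfy all the assumptions of \cite{AHMS13}. Here regret means the leftmost quantity in Theorem \ref{thm:main}.

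\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For the squared loss there is a signal on which every learner with $\gamma^t\in[-1,1]^n$ has regret $\Omega(T/\log T)$.
\item[(b)] Fix $c\ge1$. Run Algorithm \ref{alg} on $[-c,c]^n$ with $A_0=(\eta D)^{-2}I_n$, where $\eta$ is either $\frac12\min\{\frac1{4GD},\lambda\}$ or $\frac12\min\{4GD,\lambda\}$. For the loss $|x-y|+(x-y)^2$ there is a signal on which the regret is $\Omega(n(GD+1/\lambda)\log T)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $\alpha'=\beta'=\frac34$ and $\varepsilon=\frac15$. Let $\epsilon_t=\pm\frac12$ with a fair sign when $2n$ divides $t$, and $\epsilon_t=0$ otherwise. A shock $\epsilon_\tau$ contributes $\epsilon_\tau$ to $X_\tau$, and $2(\frac34)^j\epsilon_\tau$ to $X_{\tau+j}$ for $j\ge1$. Thus $|X_t|\le\frac34+o(1)$.

At a shock time $\tau$, the earlier shocks contribute $O((\frac34)^n)$ to each of $X_{\tau+1-n},\dots,X_{\tau+1}$. So $|X_{\tau+1}|\ge\frac34-o(1)$, while $|\tilde X_{\tau+1}(\gamma)|\le\frac12+o(1)$ throughout the unit cube. In round $\tau+1$ the learner therefore pays at least $\frac1{16}-o(1)$, and $(\alpha',\beta')$ pays nothing. There are $\Omega(T/n)$ such rounds. In every other round $(\alpha',\beta')$ predicts the conditional mean, so it is no worse than the learner in expectation.

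(b) On this cube the loss has slope up to $\Theta(n)$, and second derivative $2$ away from its kink. Hence $GD$, $1/\lambda$ and $1/\eta$ are all $\Theta(n^2)$, and $A_0=aI_n$ with $a=\Theta(n^3)$. Take $\alpha'=\beta'=0$. Let $X_t=\epsilon_t=\pm\frac12$ with a fair sign when $n+1$ divides $t$, and $X_t=0$ otherwise. We compare the learner with the pair $(0,0)$.

At a shock all regressors vanish, so both predict $0$ and the gradient is zero. In the $j$th round after a shock, $1\le j\le n$, the pair pays nothing and the learner pays at least $|\gamma^t_j|/2$. The gradient is then supported on coordinate $j$, with size between $\frac12$ and $c$. So $A_t$ stays diagonal, and the projection clips each coordinate separately.

Let $u_i$ be the value of coordinate $j$ when it is used after the $i$th shock. Either the next update is clipped or it is taken in full, so
\[
|u_i|+|u_{i+1}|\ge\min\Big\{c,\ \frac1{2\eta(a+c^2i)}\Big\}.
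\]
Summing over $\sqrt T\le i\le T/(n+1)-2$ gives $\Omega(\eta^{-1}\log T)$. Each of the $n$ coordinates contributes this much to the regret.
\end{proof}

\section{Conclusion and discussion}

The reduction from ARMA to AR prediction comes down to the identity $\beta=g(1+\beta')+\beta(-\beta')^s$. Because the identity keeps the competing coefficients separate from the generating ones, probability enters only when \eqref{eq:path} is averaged. Because it gives the AR predictor explicitly, it also tells us how large to make the decision set.

We leave one question open. The learner of Theorem \ref{thm:ew} has regret $O(\log T)$ but maintains $T^{O(k+q)}$ weights, while Algorithm \ref{alg} on the ball works in dimension $O(\log T)$ and has regret $O(\log^2T)$. We do not know whether the first rate is attainable at the cost of the second algorithm.

\end{document}
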